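# A tight fixed-parameter approximation for the multicut problem with submodular penalties in the value-oracle model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multicut problem with submodular penalties, one deletes edges of an undirected graph and pays their cost plus a penalty for the source–sink pairs that stay connected. The penalty is a nondecreasing submodular function of total curvature $\kappa$, given by a value oracle. We show that, on general graphs, the threshold for approximation in fixed-parameter time is exactly $3/(3-\kappa)$. For every $\varepsilon>0$, a randomized algorithm running in time $f(k,\varepsilon)N^{O(1)}$, where $N$ is the input length, comes within a factor $3/(3-\kappa)+\varepsilon$ of the best solution with at most $k$ edges. For rational $\kappa>0$, any fixed factor below the threshold requires $N^{\Omega(k)}$ queries, even on cactus graphs. On trees, we obtain the factor $1+\varepsilon$ in fixed-parameter time for every curvature. The algorithms also handle a lower bound $K$ on the profit of the disconnected pairs, provided the forfeited profit may exceed its allowance by a factor $1+\varepsilon$. The main tool is a Helly-type theorem: for a suitable function $h$, if every $h(k)$ pairs can be disconnected by $k$ edges, then all pairs can be disconnected by $3k/2$ edges. The constant $3/2$ is best possible.

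**Keywords:** Multicut with submodular penalties; $K$ prize collecting; parameterized approximation; total curvature; Helly-type theorem

## 1. Introduction

Given an undirected graph with edge costs and a set $\mathscr P$ of source–sink pairs, the multicut problem asks for a cheapest edge set whose deletion disconnects every pair. It has an $O(\log|\mathscr P|)$-approximation (Garg et al. 1996). No constant factor is possible in polynomial time if $P\neq NP$ and the unique games conjecture holds (Chawla et al. 2006). A proof of that conjecture has recently been announced (OpenAI 2026).

Because of this barrier, richer versions of the problem have mostly been studied on trees. Liu and Li (2024) introduced a version containing many of the others. The pairs left connected incur a submodular penalty, and the disconnected pairs must have total profit at least $K$. They obtained the factor $\frac83+\frac43\kappa+\varepsilon$ on trees, where $\kappa$ is the total curvature of the penalty.

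We consider their problem on arbitrary graphs and call it the $K$-prize-collecting multicut problem with submodular penalties ($K$-PCMS). In place of a restriction on the graph, we take the number $k$ of edges in the benchmark solution as a parameter. Ordinary multicut can then be solved exactly, so any loss in the approximation factor is due to the penalty. We determine this loss as a function of $\kappa$.

### 1.1 Related works

On trees, multicut has a polynomial-time 2-approximation (Garg et al. 1997). Versions with a profit bound or linear penalties were treated by Levin and Segev (2006), Mestre (2008) and Könemann et al. (2011). For submodular penalties and $K=0$, Liu and Li (2022) gave a primal-dual 3-approximation, and the rounding framework of Li et al. (2015) gives the factor $1/(1-e^{-1/2})$.

Marx and Razgon (2014) and Bousquet et al. (2018) proved that multicut is fixed-parameter tractable (FPT) in the number of deleted edges. Edge weights were handled on trees by Galby et al. (2022) and in general by Kim et al. (2024). Faster unweighted algorithms appear in Chu et al. (2026) and Anand et al. (2026). These algorithms disconnect every pair. A linear penalty can be encoded by a pendant edge, but each rejected pair then counts toward the parameter. In our setting the number of rejected pairs is unrestricted.

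Parameterized approximation schemes are known for partial vertex cover (Marx 2008) and minimum $k$-cut (Lokshtanov et al. 2020). Iyer et al. (2013) studied the effect of curvature on constrained submodular minimization in polynomial time. We know of no earlier parameterized approximation result for multicut with submodular penalties. Table 1 summarizes the comparison.

**Table 1.** Results for multicut with submodular penalties. A relaxed bound allows the forfeited profit to exceed its allowance by a factor $1+\varepsilon$.

| Graphs | Profit bound | Time | Factor | Reference |
|---|---|---|---|---|
| Trees | Exact | Polynomial | $\frac83+\frac43\kappa+\varepsilon$ | Liu and Li (2024) |
| Trees | $K=0$ | Polynomial | $1/(1-e^{-1/2})$ | Li et al. (2015) |
| Trees | $K=0$ or relaxed | FPT | $1+\varepsilon$ | Theorem 13 |
| General | $K=0$ or relaxed | Randomized FPT | $\frac{3}{3-\kappa}+\varepsilon$ | Theorem 13 |
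| Cactus | $K=0$ | FPT many queries | $\frac{3}{3-\kappa}-\varepsilon$ impossible (rational $\kappa>0$) | Theorem 14 |

### 1.2 Our results

Let $OPT_k$ be the best objective value of a feasible solution with at most $k$ edges. It is the true optimum whenever some optimal solution has at most $k$ edges. We give a randomized algorithm, FPT in $k$ and $1/\varepsilon$, whose output has value at most
$$\Big(\frac{3}{3-\kappa}+\varepsilon\Big)OPT_k .$$
On trees the factor is $1+\varepsilon$ and the algorithm is deterministic. The output may have more than $k$ edges. For $K>0$, it meets the profit bound only in the relaxed sense of Table 1. For $K=0$ and every rational $\kappa\in(0,1]$, an unconditional query lower bound matches the factor for general graphs.

The constant comes from a structural fact about ordinary multicut (Theorem 8). Either all pairs can be disconnected by $3k/2$ edges, or some set of at most $h(k)$ pairs cannot be disconnected by $k$ edges. Every solution with at most $k$ edges must reject a pair from each such obstruction. We run a primal-dual algorithm on these obstructions and use its dual solution to identify substantial parts of the optimal rejected set. Once that set is sufficiently well known, we either pay half as much again for edges or linearize the remaining penalty. The better choice gives the factor $3/(3-\kappa)$.

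Several ingredients come from other work.

- The description of small cuts by intervals of a spanning-tree order is standard; see Duan and Pettie (2010).
- Lemma 5 parallels a property of indiscernible sequences (Braunfeld and Laskowski 2021), and the random priorities in Lemma 6 are in the spirit of Călinescu et al. (2000).
- The reweighting in Theorem 8 is Clarkson's (1995), and Lemma 9 adapts the branching rule of Guo and Niedermeier (2005).
- The dual growth in Lemma 10 follows Iwata and Nagano (2009) and Liu and Li (2022).
- Lemma 11 is a variant of the relative approximations for rectangles of Ezra (2013). Its proof combines anchored rectangles (Aronov et al. 2010) with quasi-uniform sampling (Varadarajan 2010).
- The functions in the lower bound are of the kind used by Svitkina and Fleischer (2011) and Iyer et al. (2013).

Section 2 fixes notation and records the tools we use. Section 3 develops the algorithm, Section 4 proves the lower bound, and Section 5 discusses what remains open.

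## 2. Preliminaries

An instance of the $K$-PCMS consists of an undirected graph $G=(V,E)$ with $n$ vertices and costs $c_e>0$, pairs $(s_j,t_j)$ indexed by $\mathscr P=\{1,\dots,m\}$, profits $p_j\ge0$, a bound $K\le p(\mathscr P)$, and a nondecreasing submodular function $\pi$ on $\mathscr P$ with $\pi(\emptyset)=0$. For a vector $x$ we write $x(X)=\sum_{j\in X}x_j$. All numbers are rational. The function $\pi$ is accessed through a value oracle, and $N\ge16$ bounds the length of the input and of each oracle answer. The letter $f$ denotes a computable function, not always the same one.

For $M\subseteq E$, let $R_M$ be the set of pairs that are connected in $G-M$. We say that $M$ *separates* $Q\subseteq\mathscr P$ if $Q\cap R_M=\emptyset$. Put $B=p(\mathscr P)-K$, so that the profit bound reads $p(R_M)\le B$, and define
$$OPT_k=\min\{c(M)+\pi(R_M):\ |M|\le k,\ p(R_M)\le B\}.$$
Throughout, $k$ is a positive integer.

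Write $\pi_j=\pi(\{j\})$. The **total curvature** of $\pi$ is
$$\kappa=1-\min_{j:\pi_j>0}\frac{\pi(\mathscr P)-\pi(\mathscr P\setminus\{j\})}{\pi_j}\in[0,1],$$
with $\kappa=0$ if $\pi\equiv0$. The marginal value of $j$ with respect to any set not containing it lies between $(1-\kappa)\pi_j$ and $\pi_j$. Hence, for all $S,R\subseteq\mathscr P$,
$$\pi(S)+(1-\kappa)\sum_{j\in R\setminus S}\pi_j\ \le\ \pi(S\cup R)\ \le\ \pi(S)+\sum_{j\in R\setminus S}\pi_j. \tag{1}$$

We allow parallel edges and pairs with $s_j=t_j$. We may assume that $G$ is connected: discard the pairs that are already disconnected, choose one vertex in each component, and identify the chosen vertices. This changes no set $R_M$ and preserves (1).

We use Ramsey's theorem, the sunflower lemma, polynomial-time submodular minimization (Orlin 2009), and the following two results.

**Lemma 1.** *(Marx and Razgon 2014; Bousquet et al. 2018) A deterministic algorithm running in time $f(k)N^{O(1)}$ finds at most $k$ edges that separate a given set of pairs, or reports that none exist.*

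**Lemma 2.** *(Kim et al. 2024) Let the edges have nonnegative integer weights, and suppose that a given set of pairs can be separated by at most $k$ edges. A randomized algorithm running in time $2^{\mathrm{poly}(k)}N^{O(1)}$ finds, with probability at least $0.9$, a lightest separating set among those with at most $k$ edges.*

Kim et al. state the decision version with positive weights. The form above follows by replacing each weight $x$ with $(k+1)x+1$ and using binary search, self-reduction and repetition. In both lemmas, parallel edges can be removed by subdivision.

Number the vertices $1,\dots,n$ in the depth-first preorder of a spanning tree. Intervals of vertices refer to this numbering. A **breakpoint** of $M$ is an index $i$ such that $i$ and $i+1$ lie in different components of $G-M$. We say that $M$ **breaks** an interval if the interval meets more than one component.

**Lemma 3.** *If $|M|\le k$, then $G-M$ has at most $k+1$ components and $M$ has at most $2k$ breakpoints. Consequently, $R_M$ is a disjoint union of at most $(2k+1)^2$ **rectangles**, that is, sets $\{j:s_j\in I,\ t_j\in J\}$ with $I$ and $J$ intervals.*

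*Proof.* The first claim holds because $G$ is connected. The tree paths from $i$ to $i+1$, for $1\le i<n$, together use each tree edge at most twice, and the path of a breakpoint contains an edge of $M$. The breakpoints therefore divide $V$ into at most $2k+1$ unbroken intervals. Each rectangle formed by two of these intervals lies inside $R_M$ or is disjoint from it. □

**Lemma 4.** *Let $Q\subseteq\mathscr P$ have nonnegative weights $y$ with $y(Q)>0$, and let $0<\delta\le1$. In polynomial time, $Q$ can be partitioned into at most $(9k/\delta)^2$ **cells** with the following property. For every $M$ with $|M|\le k$, the cells that meet both $R_M$ and $Q\setminus R_M$ have total weight at most $\delta\,y(Q)$.*

*Proof.* Let each $j\in Q$ place load $y_j$ on each of its two ends, and put $\theta=\delta y(Q)/(2k)$. Divide $V$ into intervals from left to right. Start each interval with the next vertex and extend it as long as its load stays at most $\theta$. Every interval is then a singleton or has load at most $\theta$. Two consecutive intervals have total load greater than $\theta$, so there are at most $8k/\delta+1\le9k/\delta$ intervals.

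Group the pairs of $Q$ according to the intervals containing $s_j$ and $t_j$. If a cell meets both $R_M$ and $Q\setminus R_M$, one of its two intervals is broken. At most $2k$ intervals are broken and none of them is a singleton, so their total load is at most $2k\theta=\delta y(Q)$. □

## 3. The $K$-PCMS

In Subsections 3.1–3.3, $G$ is a connected multigraph and edge sets are measured by cardinality. Subsection 3.1 proves the Helly-type theorem. Subsection 3.2 applies it to submodular penalties, and Subsection 3.3 treats linear ones. Subsection 3.4 restores the edge costs and combines the two algorithms.

### 3.1 A Helly-type theorem for multicut

We first show that many small cuts can be merged into one cut, at most half as large again, that separates every pair separated by almost all of them.

Let $M_1,\dots,M_q$ be edge sets of size at most $k$. Let $\ell_a:V\to\{0,\dots,k\}$ be a labeling whose nonempty classes are the components of $G-M_a$. We call the sequence, with these labelings, **regular** if:

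- **(R1)** every edge lies in all of the sets $M_a$ or in at most one of them;
- **(R2)** for every vertex $v$ there is an index $a(v)$ such that $\ell_a(v)$ is constant for $a<a(v)$ and constant for $a>a(v)$.

The two constants in (R2) may differ.

**Lemma 5.** *For all $k$ and $q$ there is a computable $T$ such that every sequence of $T$ edge sets of size at most $k$ has a regular subsequence of length $q$.*

*Proof.* Fix a labeling for each set. A long sequence contains many equal sets or many distinct ones. Directly in the first case, and by the sunflower lemma in the second, it has a long subsequence satisfying (R1). This property passes to further subsequences.

List the breakpoints of $M_a$ as $x^a_1\le\dots\le x^a_{2k}$, padding with the value $n$, and put $Z_a(v)=\{r:x^a_r<v\}$. Then $\ell_a(v)=\lambda_a(|Z_a(v)|)$ for some map $\lambda_a:\{0,\dots,2k\}\to\{0,\dots,k\}$. By the pigeonhole principle we may assume that all $\lambda_a$ are equal. By Ramsey's theorem we may further assume that, for all $r$ and $r'$, the truth value of $x^a_r<x^b_{r'}$ is the same for all $a<b$. If $T$ is large enough in terms of $k$ and $q$, at least $q$ sets remain.

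Call $a$ a *step* of $v$ if $Z_a(v)\ne Z_{a+1}(v)$. Suppose that $a$ and $b\ge a+2$ are both steps, with $r$ changing membership at $a$ and $r'$ changing membership at $b$. Among the choices $a'\in\{a,a+1\}$ and $b'\in\{b,b+1\}$, one gives $x^{a'}_r<v\le x^{b'}_{r'}$ and another gives $x^{a'}_r\ge v>x^{b'}_{r'}$. Since $a'<b'$ in both cases, this is a contradiction. Thus the steps of $v$ lie within two consecutive indices, which gives (R2). □

**Lemma 6.** *There is a computable $q=q(k)$ such that, for every regular sequence $M_1,\dots,M_q$, some set $M$ with $|M|\le3k/2$ has the following property. Any two vertices connected in $G-M$ are connected in $G-M_a$ for at least five indices $a$.*

*Proof.* Put $d=q-11$. Choose $\tau_0,\dots,\tau_k$ independently and uniformly from the $d$ values $6,\dots,q-6$. Define
$$W_i=\{\tau_i,\dots,\tau_i+6\},\qquad A_i=\{v:\ \ell_a(v)=i\text{ for at least six }a\in W_i\}.$$
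Order the labels by increasing $\tau_i$, breaking ties by index. Color each vertex $v$ with the first label $i$ such that $v\in A_i$. If there is none, give $v$ the extra color $\ell_1(v)^*$, a starred copy of its first label. Let $M$ consist of the edges whose ends have different colors.

If $a(v)\le5$, then $\ell_a(v)$ equals one label $i$ for all $a\ge6$, and so $v\in A_i$. Hence
$$\text{a vertex }v\text{ with a starred color has }\ell_1(v)=\dots=\ell_5(v). \tag{2}$$
Two vertices with the same starred color therefore agree in the first five labelings. Two vertices of color $i$ both have label $i$ at five or more indices of $W_i$. Since vertices connected in $G-M$ have the same color, $M$ always has the stated property.

It remains to bound the expected size of $M$. An edge lying in no $M_a$ has ends with identical label sequences and is never in $M$. We claim that an edge $uv$ lying only in $M_a$ satisfies
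$$\Pr[uv\in M]\le\frac1d\Big(2-\frac{a-13}{d}\Big). \tag{3}$$

The labels of $u$ and $v$ agree at every index other than $a$, so we may assume that $i=\ell_a(u)$ and $j=\ell_a(v)$ are different. Let $\mathcal E_i$ be the event that $u\in A_i$ and $v\notin A_i$. Let $\mathcal E_j$ be the event that $v\in A_j$ and $u\notin A_j$. If neither occurs, then $u$ and $v$ belong to the same sets among $A_0,\dots,A_k$. They then receive the same color, by (2) in the starred case.

Let $Z=\{b:\ell_b(v)=i\}$. The event $\mathcal E_i$ requires $a\in W_i$ and $|W_i\cap Z|=5$. If it can occur at all, then $Z$ has at least five elements and omits at least two indices. By (R2), $Z$ is then an initial or a final segment of $\{1,\dots,q\}$, so only one value of $\tau_i$ gives $|W_i\cap Z|=5$. Thus $\Pr[\mathcal E_i]\le1/d$. The same holds for $\mathcal E_j$, with $Z'=\{b:\ell_b(u)=j\}$. The right side of (3) is at least $1/d$, so (3) holds unless both events can occur.

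Suppose they can. The sets $Z$ and $Z'$ omit $a$, and are therefore disjoint. They cannot both be final segments, so by symmetry we may assume that $Z=\{1,\dots,z\}$. Some window of length seven contains $a$ and exactly five elements of $Z$, so $z\ge a-2$.

Now assume that $\mathcal E_j$ occurs and $\tau_i\le a-8$. Then $W_i\subseteq Z$, so both $u$ and $v$ lie in $A_i$. Moreover, $\tau_j\ge a-6$, so $i$ precedes $j$. As $A_j$ is the only set that distinguishes $u$ from $v$, they receive the same color. By the independence of $\tau_i$ and $\tau_j$,
$$\Pr[uv\in M]\le\Pr[\mathcal E_i]+\Pr[\mathcal E_j]\Pr[\tau_i>a-8]\le\frac1d+\frac1d\Big(1-\frac{a-13}{d}\Big).$$
This proves (3).

The sum of the right side of (3) over $a=1,\dots,q$ tends to $3/2$ as $q\to\infty$. Choose $q\ge12$ so that it is less than $\frac32+\frac1{2k}$. If $k_0$ edges lie in all the sets, then each $M_a$ has at most $k-k_0$ other edges. Hence $\mathbb E|M|<(3k+1)/2$, and some outcome has $2|M|\le3k$. □

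**Lemma 7.** *There is a computable $\eta=\eta(k)\in(0,1)$ with the following property. Let $M'$ be a random edge set of size at most $k$, and suppose that $\Pr[j\in R_{M'}]\le\eta$ for every $j\in Q$. Then $Q$ can be separated by at most $3k/2$ edges.*

*Proof.* Take $q$ from Lemma 6 and $T$ from Lemma 5, and put $\eta=1/(12k^2T^3)$. Let $\nu_i$ be the probability that $i$ is a breakpoint of $M'$, so that $\sum_i\nu_i\le2k$. For an interval $I$, let $\nu(I)$ be the sum of $\nu_i$ over all $i$ with $i,i+1\in I$. Divide $V$ from left to right into maximal intervals with $\nu(I)\le\eta$. There are at most $2k/\eta+1\le3k/\eta$ of them.

Draw $T$ independent samples of $M'$. The probability that some interval is broken by two samples is at most
$$T^2\sum_I\nu(I)^2\le2kT^2\eta.$$

Call a pair of intervals $(I,J)$ *relevant* if $s_j\in I$ and $t_j\in J$ for some $j\in Q$. A sample *joins* $(I,J)$ if $I\cup J$ lies within one component after its deletion. A relevant pair is joined with probability at most $\eta$. So the probability that some relevant pair is joined by three samples is at most
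$$(3k/\eta)^2T^3\eta^3=9k^2T^3\eta.$$

These two bounds sum to less than 1, so we can fix samples for which neither event occurs. A sample leaving $j\in Q$ connected must break the interval of $s_j$, break the interval of $t_j$, or join the two intervals. Thus $j$ is left connected by at most $1+1+2=4$ samples. Choose a regular subsequence by Lemma 5. The set given by Lemma 6 separates $Q$. □

A **$k$-obstruction** is a set of pairs that cannot be separated by at most $k$ edges.

**Theorem 8.** *There are a computable function $h$ and a deterministic algorithm that, given $Q\subseteq\mathscr P$ and $k$, runs in time $f(k)N^{O(1)}$ and returns either at most $3k/2$ edges separating $Q$, or a $k$-obstruction $H\subseteq Q$ with $|H|\le h(k)$. In particular, if every subset of $Q$ of size at most $h(k)$ can be separated by at most $k$ edges, then $Q$ can be separated by at most $3k/2$ edges.*

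*Proof.* Assume that $Q\ne\emptyset$. Put $h(k)=(18k/\eta)^2$ and $r=\lceil4\log_2(|Q|+1)/\eta\rceil$. Start with $y_j=1$ for all $j\in Q$, and perform the following round $r$ times.

Apply Lemma 4 with $\delta=\eta/2$, and let $H$ contain one pair from each nonempty cell. Apply Lemma 1 to $H$. If $H$ is a $k$-obstruction, return it. Otherwise we obtain a set $M'$ of at most $k$ edges separating $H$. Every cell contains a pair outside $R_{M'}$, so $y(Q\cap R_{M'})\le\frac\eta2y(Q)$. Double the weights on $Q\cap R_{M'}$.

Suppose that all rounds are completed, and that pair $j$ was left connected in $r_j$ of them. Then $2^{r_j}\le|Q|(1+\eta/2)^r$, and hence
$$r_j\le\log_2|Q|+\frac{\eta r}{2\ln2}\le\eta r.$$
The uniform distribution on the $r$ computed sets satisfies the hypothesis of Lemma 7. So at most $\lfloor3k/2\rfloor$ edges separate $Q$, and Lemma 1 finds such a set. □

On trees no additional edges are needed.

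**Lemma 9.** *If $G$ is a tree with parallel edges, Theorem 8 holds with $k$ in place of $3k/2$ and with $h(k)=(2k+1)^k$.*

*Proof.* View $G$ as a rooted tree in which the cost of an edge is its multiplicity. We build a search tree whose nodes are edge sets $X$ of cost at most $k$, starting from $X=\emptyset$. If $X$ separates $Q$, return it. Otherwise choose a pair of $Q\cap R_X$ whose path has the deepest top vertex, and put this pair into $H$. For each of the two downward parts of its path and each cost occurring on that part, let $e$ be the highest edge of that cost on that part. Make $X+e$ a child if its cost is at most $k$. The search tree has depth at most $k$ and at most $2k$ children per node, so $|H|\le(2k+1)^k$.

Suppose the search returns no edge set, but some set of cost at most $k$ separates $H$. Choose a deepest node $X$ contained in such a set $Y$. Let $j$ be the pair chosen at $X$, with top vertex $v$. Then $Y\setminus X$ contains an edge $e'$ on the path of $j$. Let $e$ be the highest edge of the same cost on the same downward part. A pair of $Q\cap R_X$ whose path uses $e'$ has its top vertex at or above $v$, so its path also uses $e$. Hence $Y-e'+e$ separates $H$, costs at most $k$, and contains the child $X+e$. This contradicts the choice of $X$. □

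### 3.2 The primal-dual algorithm on obstructions

Let $\alpha=1$ if $G$ is a tree with parallel edges, and $\alpha=3/2$ otherwise. Let $h=h(k)$ be the corresponding bound on the size of obstructions.

**Lemma 10.** *Let $\sigma$ be a nondecreasing submodular function on $\mathscr P$ with $\sigma(\emptyset)=0$, and let $0<\varepsilon<1$. A deterministic algorithm running in time $f(k,\varepsilon)N^{O(1)}$ produces a list of entries $(S,M)$, each satisfying*
$$|M|\le\alpha k\quad\text{and}\quad\sigma(S\cup R_M)\le\sigma(S)+\varepsilon. \tag{4}$$
*For every $M^*$ with $|M^*|\le k$ and $\sigma(R_{M^*})\le2$, some entry has $S\subseteq R_{M^*}$.*

*Proof.* The algorithm is recursive and starts with $S=\emptyset$. In the call for $S$, put $U=\mathscr P\setminus S$ and $\sigma_S(X)=\sigma(S\cup X)-\sigma(S)$ for $X\subseteq U$.

**Phase 1.** We maintain a vector $y\ge0$ on $U$ with $y(X)\le\sigma_S(X)$ for all $X\subseteq U$. A set is *tight* if equality holds. By submodularity, a union of tight sets is tight. We also maintain a tight set $F$. Initially $y=0$ and $F=\emptyset$.

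Apply Theorem 8 or Lemma 9 to $U\setminus F$. If it returns an obstruction $H$, raise all $y_j$ with $j\in H$ at the same rate until some set $X$ meeting $H$ is tight. Replace $F$ with $F\cup X$ and repeat. Each round enlarges $F$, so after at most $m$ rounds we obtain a set $M$ with $|M|\le\alpha k$ and $R_M\subseteq S\cup F$.

The amount of each raise is
$$\min_{\emptyset\ne H'\subseteq H}\ \min_{X\subseteq U:\,X\cap H=H'}\frac{\sigma_S(X)-y(X)}{|H'|}.$$
It is found by fewer than $2^h$ submodular minimizations. The common denominator of $y$ is multiplied in each round by at most $h$ times the denominator of one value of $\sigma_S$, so the bit lengths stay within the time bound.

At the end of the phase,
$$\sigma(S\cup R_M)-\sigma(S)\le\sigma_S(F)=y(F)\le y(U). \tag{5}$$
If $|M^*|\le k$, then $R_{M^*}$ meets every obstruction. A raise by $\lambda$ therefore adds at least $\lambda$ to $y(U\cap R_{M^*})$ and at most $h\lambda$ to $y(U)$. Hence
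$$y(U\cap R_{M^*})\ge y(U)/h. \tag{6}$$

**Phase 2.** If $y(U)\le\varepsilon$, add $(S,M)$ to the list. It satisfies (4) by (5). Otherwise apply Lemma 4 to $U$ and $y$ with $\delta=1/(2h)$, obtaining at most $(18kh)^2$ cells. Put
$$\gamma=\frac{\varepsilon}{2h(18kh)^2}.$$
Make a recursive call for $S\cup C$ for every cell $C$ with $y(C)\ge\gamma$ and $\sigma(S\cup C)\le2$.

Since $\sigma(S\cup C)\ge\sigma(S)+y(C)$, the recursion has depth at most $2/\gamma$. This gives the running time.

Finally, let $M^*$ be as in the statement. Consider a call with $S\subseteq R_{M^*}$ that adds no entry. By (6) and Lemma 4, the cells contained in $R_{M^*}$ have total weight at least $y(U)/(2h)>\varepsilon/(2h)$. One of them, $C$, has $y(C)\ge\gamma$, and $\sigma(S\cup C)\le\sigma(R_{M^*})\le2$. So a recursive call is made for $S\cup C\subseteq R_{M^*}$. As the depth is bounded, following such calls from the root leads to an entry with $S\subseteq R_{M^*}$. □

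### 3.3 Instances with linear penalties

To use Lemma 2, we replace the penalties by a sample in which the optimal solution rejects only $\mathrm{poly}(k/\varepsilon)\log\log N$ units.

**Lemma 11.** *Let $w\ge0$ be a vector on $\mathscr P$ and let $0<\delta<1$. There is a positive integer $D\le\mathrm{poly}(k/\delta)\log\log N$, depending only on $n,m,k,\delta$, with the following property. In time polynomial in $N$ and $k/\delta$, one can sample $b:\mathscr P\to\mathbb Z_{\ge0}\cup\{\infty\}$ so that, for each fixed $R^*\subseteq\mathscr P$ with $w(R^*)\le1$, with probability at least $0.9$,*
$$b(R^*)\le D\,(w(R^*)+\delta), \tag{7}$$
$$b(R_M)\ge D\,(\min\{w(R_M),3\}-\delta)\quad\text{for all }M\text{ with }|M|\le k. \tag{8}$$

*Proof.* We may assume that all $w_j\le3$, since truncation affects neither inequality. Put $\xi=\delta/(3(2k+1)^2)$. We use the following Chernoff bounds for a sum $Z$ of independent $0/1$ variables with mean $\mu$, and any $L>0$:
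$$\Pr[Z<\min\{\mu,3L\}-\xi L]\le e^{-\xi^2L/6},\qquad \Pr[Z>\mu+\xi L]\le e^{-\xi^2L/6}\ \text{ if }\mu\le2L. \tag{9}$$

**Step 1: tokens.** Put $D_1=\lceil6\xi^{-2}\ln(100n^4)\rceil$. Give pair $j$ a number $z_j$ of tokens, obtained by rounding $D_1w_j$ up or down independently and without bias. There are at most $n^4$ rectangles. By (9), with probability at least $0.98$,
$$z(R^*)\le D_1(w(R^*)+\xi),\qquad z(Y)\ge D_1(\min\{w(Y),3\}-\xi)\ \text{ for every rectangle }Y. \tag{10}$$
We condition on an outcome satisfying (10).

**Step 2: charging.** Sort the tokens once by $s_j$ and once by $t_j$, breaking ties arbitrarily, and use the two ranks as coordinates in the plane. The tokens of a rectangle are then the tokens in an axis-parallel box. There are at most $3D_1m$ tokens, so $\lambda=\lceil\log_2(3D_1m)\rceil+1$ levels of dyadic intervals suffice on the first axis. Call a box *anchored* if its first side is a prefix or a suffix of a dyadic interval. Every box is a disjoint union of at most two anchored boxes: split it at the midpoint of the smallest dyadic interval containing its first side.

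For a set $U$ of tokens, a *small set of $U$* is a nonempty intersection of $U$ with an anchored box that has at most $3D_1$ elements. In the prefix case, such a set is determined by its rightmost token, the level of the dyadic interval, and the numbers of its tokens above and below that token. The suffix case is symmetric. So $U$ has at most $2\lambda(3D_1)^2|U|$ small sets, and some token of $U$ lies in at most $\Delta=2\lambda(3D_1)^3$ of them.

Start with all tokens in $U$. Repeatedly choose such a token, *charge* to it the small sets of $U$ that contain it, and remove it from $U$.

**Step 3: marking.** Put
$$D=\min\{D_1,\lceil6\xi^{-2}\ln(200D_1\Delta)\rceil\},\qquad\varphi=D/D_1.$$
Then $D=O(\xi^{-2}(\log(1/\xi)+\log\log N))$, as required. Mark each token independently with probability $\varphi$. A charged set $X$ is *deficient* if it has fewer than $\varphi|X|-\xi D$ marked tokens. A token is *forced* if some set charged to it is deficient. Let $b_j=\infty$ if pair $j$ has a forced token. Otherwise let $b_j$ be the number of its marked tokens.

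If $\varphi=1$, no token is forced and (7) follows from (10). Otherwise, by (9), each token is forced with probability at most $1/(200D_1)$. The set $R^*$ has at most $2D_1$ tokens. With probability at least $0.98$, none of them is forced and at most $\varphi z(R^*)+\xi D$ of them are marked. Together with (10), this gives (7).

For (8), let $X$ be the token set of an anchored box containing no forced token. If $1\le|X|\le3D_1$, then $X$ was charged to the first of its tokens to be removed, so it is not deficient. If $|X|>3D_1$, shrink the second side of the box until exactly $3D_1$ tokens remain, and apply the same argument. In all cases $X$ has at least $\varphi\min\{|X|,3D_1\}-\xi D$ marked tokens. Hence every rectangle $Y$ satisfies
$$b(Y)\ge\varphi\min\{z(Y),3D_1\}-2\xi D\ge D(\min\{w(Y),3\}-3\xi),$$
the inequality being trivial if $Y$ has a forced token. Summing over the rectangles of Lemma 3 gives (8). □

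**Lemma 12.** *Let $w,p'\ge0$ be vectors on $\mathscr P$ and let $0<\varepsilon<1$. There is a randomized algorithm running in time $2^{\mathrm{poly}(k/\varepsilon)}N^{O(1)}$ with the following property. For each fixed $M^*$ with $|M^*|+w(R_{M^*})\le k$ and $p'(R_{M^*})\le1$, with probability at least $1/2$ it returns $M$ with*
$$|M|+w(R_M)\le|M^*|+w(R_{M^*})+\varepsilon,\qquad p'(R_M)\le1+\varepsilon.$$

*Proof.* Put $R^*=R_{M^*}$ and $\delta=\varepsilon/(2k)$. Apply Lemma 11, with $2k$ in place of $k$, to $w/k$ and to $p'$. This gives $b$ and $b'$ with the same $D$. Put
$$\Theta=k+2D+1,\qquad A=\lfloor(1+\delta)D\rfloor,\qquad k'=\Theta(A+1)-1.$$

We build a weighted multicut instance. Every edge of $G$ has weight $D$. If $b_j$ or $b'_j$ is infinite, we require that $s_j$ and $t_j$ be separated. For every other pair $j$, we attach new vertices to $s_j$ and require that each be separated from $t_j$:

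- $b_j$ vertices, each attached by one edge of weight $k$;
- $b'_j$ vertices, each attached by $\Theta$ parallel edges of weight $0$.

Apply Lemma 2 with the bound $k'$, and return the set $M$ of edges of $G$ in the solution. Both samplings and this call succeed with probability at least $0.7$. Assume that they do.

Deleting $M^*$ and the attachments of the pairs in $R^*$ meets all requirements. By (7), this uses at most $k+2D+\Theta A=k'$ edges and has weight at most $D(|M^*|+w(R^*)+k\delta)$. Conversely, the computed solution contains all attachments of the pairs in $R_M$. Hence $b'(R_M)\le A$ and
$$D|M|+k\,b(R_M)\le D(|M^*|+w(R^*)+k\delta)\le(1+\delta)kD. \tag{11}$$
In particular, $|M|\le2k$ and $b(R_M)\le(1+\delta)D$. Since $1+2\delta<3$, inequality (8) yields
$$w(R_M)\le k\,b(R_M)/D+k\delta,\qquad p'(R_M)\le1+2\delta.$$
Together with (11), these give both guarantees.

The time is $2^{xy}N^{O(1)}$ with $x=\mathrm{poly}(k/\varepsilon)$ and $y=\mathrm{poly}(\log\log N)$. The stated bound follows from $xy\le x^2+y^2$ and $2^{y^2}=O(N)$. □

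### 3.4 Approximation algorithm for the $K$-PCMS

We now return to arbitrary costs. Assume that $OPT_k$ is finite, let $M^*$ attain it, and put $R^*=R_{M^*}$. The empty set will be one of the candidate outputs, so we may assume that $M^*\ne\emptyset$.

Let $\theta$ be the largest of the numbers $c_e$ for $e\in M^*$ and $\pi_j$ for $j\in R^*$. Then $\theta\le OPT_k\le(k+m)\theta$. Let $\mathcal L$ consist of the positive numbers $2^ic_e$ and $2^i\pi_j$ with $e\in E$, $j\in\mathscr P$ and $0\le i\le\lceil\log_2(k+m)\rceil$. Some $\Lambda\in\mathcal L$ satisfies
$$OPT_k\le\Lambda\le2\,OPT_k. \tag{12}$$

Given $\Lambda$, put $\omega=\varepsilon\Lambda/k$. Form $G_\Lambda$ by contracting the edges of cost greater than $\Lambda$, deleting loops, and replacing each remaining edge $e$ with $\lceil c_e/\omega\rceil$ parallel copies. An edge set $M$ of $G_\Lambda$ is *translated back* by taking the original edges all of whose copies lie in $M$. The result costs at most $\omega|M|$ and leaves the same pairs connected.

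If $B>0$, put $p'=p/B$. If $B=0$, put $p'_j=2$ when $p_j>0$ and $p'_j=0$ otherwise. In both cases $p'(R^*)\le1$, and for $\varepsilon<1$ the inequality $p'(R)\le1+\varepsilon$ implies $p(R)\le(1+\varepsilon)B$.

**Algorithm 1: Obstruction algorithm**

*Input:* An instance of the $K$-PCMS, an integer $k$, and $\varepsilon\in(0,1)$.

1. Record $\emptyset$ as a candidate.
2. For each $\Lambda\in\mathcal L$ and each integer $k^*$ with $1\le k^*\le k/\varepsilon+k$, apply Lemma 10 to $G_\Lambda$ with parameter $k^*$ and $\sigma=\pi/\Lambda+p'$. For each entry $(S,M_1)$:
   - (a) Record $M_1$.
   - (b) If $G$ is not a tree, put $w_j=\pi_j/\omega$ for $j\notin S$ and $w_j=0$ for $j\in S$. Apply Lemma 12 to $G_\Lambda$, $w$ and $p'$ with parameter $2k^*$, and record its output $M_2$, if any.
3. Translate the candidates back. Among those with $p(R_M)\le(1+\varepsilon)B$, return one minimizing $c(M)+\pi(R_M)$.

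**Theorem 13.** *Let $0<\varepsilon<1$ and suppose that $OPT_k$ is finite. Algorithm 1, run with $\varepsilon/5$ in place of $\varepsilon$, takes time $f(k,\varepsilon)N^{O(1)}$. With probability at least $1/2$, it returns an edge set $M$ with*
$$c(M)+\pi(R_M)\le\Big(\frac3{3-\kappa}+\varepsilon\Big)OPT_k,\qquad p(R_M)\le(1+\varepsilon)(p(\mathscr P)-K).$$
*If $G$ is a tree, the algorithm is deterministic and the first bound holds with the factor $1+\varepsilon$.*

*Proof.* The running time follows from Lemmas 10 and 12. We analyze the run with parameter $\varepsilon$ and prove the bounds on the objective with $5\varepsilon$ in place of $\varepsilon$.

Take $\Lambda$ as in (12), so that $M^*$ contains no contracted edge. Let $k^*$ be the number of copies in $G_\Lambda$ of the edges of $M^*$. These copies leave exactly $R^*$ connected, and
$$\omega k^*\le c(M^*)+\varepsilon\Lambda. \tag{13}$$
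In particular, $k^*\le k/\varepsilon+k$. Also $k^*\ge1$, since otherwise $\emptyset$ would be feasible and better than $M^*$. So this pair $(\Lambda,k^*)$ is tried.

Since $\sigma(R^*)\le2$, Lemma 10 gives an entry $(S,M_1)$ with $S\subseteq R^*$. Both summands of $\sigma$ are nondecreasing, so (4) implies
$$\pi(R_{M_1})\le\pi(S)+\varepsilon\Lambda,\qquad p'(R_{M_1})\le p'(S)+\varepsilon\le1+\varepsilon.$$
Thus $M_1$ passes the test in step 3, and its objective value is at most
$$\alpha\omega k^*+\pi(S)+\varepsilon\Lambda. \tag{14}$$
If $G$ is a tree, then $\alpha=1$. By (12) and (13), the value (14) is at most $OPT_k+2\varepsilon\Lambda\le(1+4\varepsilon)OPT_k$, as required.

For general $G$, put $x=\min\{k^*/2,\ w(R^*)\}$. We claim that, with probability at least $1/2$, the value $OUT$ of the output satisfies
$$OUT\le\omega(k^*+x)+\pi(S)+\varepsilon\Lambda. \tag{15}$$

**Case 1.** If $w(R^*)\ge k^*/2$, then (15) follows from (14).

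**Case 2.** If $w(R^*)<k^*/2$, the hypothesis of Lemma 12 holds with parameter $2k^*$. With probability at least $1/2$, the set $M_2$ passes the test in step 3 and satisfies $|M_2|+w(R_{M_2})\le k^*+x+\varepsilon$. By (1), $\pi(R_{M_2})\le\pi(S)+\omega\,w(R_{M_2})$. Since $\omega\le\Lambda$, (15) follows.

On the other hand, (1), (13) and $S\subseteq R^*$ give
$$OPT_k+\varepsilon\Lambda\ge\omega\big(k^*+(1-\kappa)x\big)+\pi(S). \tag{16}$$
Because $x\le k^*/2$,
$$3\big(k^*+(1-\kappa)x\big)-(3-\kappa)(k^*+x)=\kappa(k^*-2x)\ge0.$$
Combining this with (15), (16) and (12), and using $1\le3/(3-\kappa)\le3/2$, we obtain
$$OUT\le\frac3{3-\kappa}(OPT_k+\varepsilon\Lambda)+\varepsilon\Lambda\le\Big(\frac3{3-\kappa}+5\varepsilon\Big)OPT_k.\qquad\square$$

The algorithm does not need to know $\kappa$. Its success probability can be increased by repetition.

## 4. Tightness of the Approximation Factor

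Let $L=2d+1\ge5$. On the cycle with vertex set $\mathbb Z_L$, take the $L$ pairs $(i,i+d)$. This instance has three properties.

- **(C1)** Deleting at most one edge leaves all $L$ pairs connected.
- **(C2)** Deleting two edges leaves a path with at least $d+1$ vertices, and hence at least one connected pair.
- **(C3)** Deleting the two edges that leave the path $i,i+1,\dots,i+d$ leaves only the pair $(i,i+d)$ connected.

Let $G_{g,L}$ be the cactus formed by $g$ such cycles sharing one vertex, with unit costs and all $m=gL$ pairs. Whether a pair is connected depends only on the edges deleted from its own cycle. By (C1) and (C2),
$$|M|+|R_M|\ge3g\quad\text{for every edge set }M. \tag{17}$$

**Theorem 14.** *Let $\kappa\in(0,1]$ be rational, let $0<\varepsilon<1$, and let $k\ge2/\varepsilon$ be even. Consider instances on cactus graphs with unit costs, $K=0$ and total curvature $\kappa$. Suppose a randomized algorithm returns on each of them, with probability at least $1/2$, an edge set of any size with value at most $(\frac3{3-\kappa}-\varepsilon)OPT_k$. Then, for infinitely many $m$, it makes $\Omega_k(m^{\lfloor\varepsilon k/2\rfloor})$ oracle queries in the worst case on instances with $m$ pairs and $m$ edges. In particular, no algorithm making $f(k)N^{O(1)}$ queries achieves this factor.*

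*Proof.* Put $g=k/2$ and $\beta=\lfloor\varepsilon g\rfloor\ge1$, and use the graph $G_{g,L}$. Let $A$ contain one pair from each cycle, chosen independently and uniformly. Define
$$\pi^0(X)=(1-\kappa)|X|+\kappa\min\{|X|,\,3g\},$$
$$\pi^A(X)=(1-\kappa)|X|+\kappa\min\big\{|X\setminus A|+\min\{|X\cap A|,\beta\},\ 3g\big\}.$$
Each is a nonnegative combination of a linear function and the rank function of a truncated partition matroid, so each is nondecreasing and submodular. Singletons have value 1. Since $|\mathscr P\setminus A|\ge4g$, both rank functions equal $3g$ on every set $\mathscr P\setminus\{j\}$. Hence both penalties have total curvature exactly $\kappa$.

By (17), every edge set has value at least $3g$ under $\pi^0$. By (C3), some $2g$ edges leave exactly $A$ connected. Under $\pi^A$ we therefore have $OPT_k\le(3-\kappa)g+\beta$, and
$$\Big(\frac3{3-\kappa}-\varepsilon\Big)OPT_k\le3g+\frac32\beta-2\varepsilon g<3g. \tag{18}$$

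If $\pi^A(X)\ne\pi^0(X)$, then $|X\cap A|>\beta$ and $|X\setminus A|<3g$, so $|X|<4g$. Any given $\beta$ pairs all lie in $A$ with probability at most $L^{-\beta}$. Thus, for every fixed $X$,
$$\Pr_A[\pi^A(X)\ne\pi^0(X)]\le2^{4g}L^{-\beta}.$$

Suppose the algorithm makes at most $z$ queries on these instances. Fix its random bits and run it on $\pi^0$. Consider its queries together with the set $R_M$ of its output. These sets do not depend on $A$. Except with probability $(z+1)2^{4g}L^{-\beta}$, the two penalties agree on all of them. In that case the algorithm returns the same $M$ on $\pi^A$, with value at least $3g$, and fails by (18).

Averaging over the random bits gives $z+1\ge2^{-4g-1}L^\beta$. Since $L=m/g$ can be arbitrarily large, the query bound follows. The last claim holds because $N$ is polynomial in $m$ and $\beta$ grows with $k$. □

**Corollary 15.** *For even $k$, the bound $3k/2$ in Theorem 8 cannot be lowered, whatever the function $h$.*

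*Proof.* Take $G_{k/2,L}$ with $L>h(k)$. Any $h(k)$ pairs omit a pair from each cycle, so by (C3) they can be separated by $k$ edges. By (17), separating all pairs takes at least $3k/2$ edges. □

## 5. Final Remarks

In the value-oracle model, with the number of deleted edges as the parameter, multicut with submodular penalties has approximation threshold $3/(3-\kappa)$ on general graphs, while trees admit the factor $1+\varepsilon$. Curvature thus causes no loss on trees, and it causes its full loss already on cactus graphs.

For $K>0$, we have not met the profit bound exactly. The relaxation cannot simply be dropped from Theorem 13. On a star with unit costs and $\pi\equiv0$, an exact profit bound and $\varepsilon<1/k$ would give a randomized FPT algorithm for partial vertex cover, which is W[1]-hard (Guo et al. 2007). It remains open whether the same factor can be obtained with an exact profit bound when the exponent of $N$ may depend on $\varepsilon$.

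Our bound on $h(k)$ comes from Ramsey's theorem, so the function $f$ is very large. The true growth of $h$ is open, as is the best Helly constant for vertex multicut, where Lemma 3 has no direct analogue.
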